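# A critical planning horizon for stigmergic learning by chemotactic cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of chemotactic cells can store what it learns about its targets in a secreted cue. Kato and Kobayashi identified this process with distributed reinforcement learning and derived matching rules of cue modulation for logarithmic and linear sensing. We ask how far ahead such a population can plan before diffusion of the cue makes the learned state depend on history. For the mean-field dynamics we obtain an exact answer in terms of the horizon $T=\gamma/(1-\gamma)$, where $\gamma$ is the discount factor, and the Weber fraction $w$ of the sensing law. The steady state is unique for every graph, reward, population size and diffusion rate if and only if $T\le w/2$. Beyond this horizon, there are environments in which any chosen subset of the targets is stably learned while the others are ignored. In the Keller–Segel limit, the critical horizon is $w/2$ in dimensions two and higher, and $w$ in one dimension. For the log-exp coupling these thresholds are $\gamma=1/3$ and $\gamma=1/2$, whereas the lin-lin coupling has no safe positive horizon. Finally, uniqueness in all environments forces the sensing law to be logarithmic at high concentration, up to constant factors.

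## I. Introduction

Many cell populations use their chemical surroundings as a shared memory. *Dictyostelium* cells solve mazes by degrading an attractant [1], and neutrophils recruit one another to wounds by secreting one [2]. Following the optimal-control description of Pezzotta *et al.* [3], Kato and Kobayashi [4] interpreted such a cue as the estimate of a state value in reinforcement learning. Each way of sensing the cue then determines a rule for producing and degrading it. Their two examples, the log-exp and lin-lin couplings, have the same optimum and perform almost identically in their simulations.

A chemical memory, however, leaks. Diffusion removes the record of a target unless enough agents renew it, and agents gather only where the record is already strong. Similar feedback is known to trap ant colonies at inferior food sources [5,6]. This raises two questions. One is how far ahead the agents can plan while their steady state remains determined by the environment. The other is whether the answer distinguishes sensing laws that are equivalent without diffusion.

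Existing results do not settle either question. The convergence theorem of Ref. [4] concerns the lin-lin coupling with slow agents and weak diffusion, under a confinement hypothesis on the trajectory. A sequel [7] finds multiple patterns numerically, but for density-dependent rewards, where the underlying game can itself have several equilibria. Uniqueness at prescribed mass is known for chemotaxis–consumption systems [8–10], in which the signal enters through the boundary and the cells do not produce it.

In this study, we determine the critical horizon on graphs and in every spatial dimension. We also show that only essentially logarithmic laws have a positive critical horizon, and we prove global convergence for sufficiently motile agents up to half of the critical horizon on graphs. Our comparison argument descends from the theory of sublinear equations [11,12]. In particular, for the continuous log-exp model with its normalization constant frozen, $\gamma\le1/3$ is the classical sublinearity condition. The new points are the mass constraint, general sensing laws, the superlinear range $1/3<\gamma\le1/2$ in one dimension, and the converse statements.

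## II. Model

### A. Sensing laws and the Weber fraction

We use the entropy-regularized control problem of Refs. [4,13], with reward $r\ge0$, inverse control weight $\beta>0$ and discount factor $\gamma\in(0,1)$. We write
$$\rho=\beta r,\qquad T=\frac{\gamma}{1-\gamma}.$$
The horizon $T$ is the mean look-ahead time under the weights $(1-\gamma)\gamma^t$.

An agent reads the cue concentration $Z$ as the scaled value $v=\beta V=f(Z)$. We measure $Z$ from the concentration that represents zero value. A *sensing law* is a $C^2$ bijection $f:[0,\infty)\to[0,\infty)$ with $f'>0$. We set
$$\phi=f^{-1},\qquad J(Z)=1/f'(Z).$$
Thus $J(Z)$ is the concentration increment per unit of perceived value, and Weber's law says that $J$ is proportional to the concentration.

We call $f$ *regular* if $J$ is concave. Its *Weber fraction* is then
$$w=\lim_{Z\to\infty}J(Z)/Z\in[0,\infty).$$
The log-exp coupling has $f=\log(1+Z)$, where $1+Z$ is the concentration used in Ref. [4]. The lin-lin coupling has $f=Z$. Both are regular, with $w=1$ and $w=0$, respectively.

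### B. Mean-field learning dynamics

The environment is a finite connected graph with at least two vertices. It has vertex set $\mathcal S$, degrees $d(s)$ and Laplacian $LZ(s)=\sum_{s'\sim s}(Z(s)-Z(s'))$. The intrinsic motion is the lazy walk with $p(s|s)=\varepsilon\in(0,1)$ and $p(s'|s)=(1-\varepsilon)/d(s)$ for $s'\sim s$. The agent density $\mu$ and the cue obey
$$\dot\mu(s)=\nu\sum_{s'\sim s}\left[\frac{\mu(s')}{d(s')}e^{\gamma(v(s)-v(s'))}-\frac{\mu(s)}{d(s)}e^{\gamma(v(s')-v(s))}\right],\tag{1a}$$
$$\dot Z=\mu\,(B[Z]-Z)-DLZ,\tag{1b}$$
$$B[Z](s)=\phi\Big(\rho(s)+\log\sum_{s'}p(s'|s)e^{\gamma v(s')}\Big).\tag{1c}$$
Here $\nu>0$ is the motility and $D>0$ is the diffusion rate. The learning rate is absorbed into $\mu$, so the conserved mass $M=\sum_s\mu(s)>0$ is the learning rate times the population size.

For $f=Z$, Eq. (1) is the continuous-time model used in the convergence analysis of Ref. [4]. For other $f$, it uses the modulation rule derived there for a general cue-value mapping.

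By detailed balance, the steady states of mass $M$ are the solutions of
$$\mu=\lambda\,d\,e^{2\gamma v},\qquad DLZ=\mu\,(B[Z]-Z),\qquad \sum_s\mu(s)=M,\tag{2}$$
where $\lambda>0$ is unknown. If $D=0$, Eq. (2) reduces to the Bellman equation. Every sensing law then gives the same unique answer, the scaled optimal value $v^*=\beta V^*$. Any multiplicity is therefore caused by diffusion.

### C. Continuous limit

On a bounded, connected, smooth domain $\Omega\subset\mathbb R^m$, the corresponding Keller–Segel system is
$$\partial_t\mu=-\nabla\cdot(\gamma\sigma^2\mu\nabla v)+\frac{\sigma^2}{2}\nabla^2\mu,\qquad
\partial_tZ=\mu\,\big(\phi(\rho+\gamma v)-Z\big)+D\nabla^2Z.\tag{3}$$
We take $r$ smooth and impose no-flux boundary conditions. For the two couplings above, Eq. (3) gives Eqs. (7) and (11) of Ref. [4], after rescaling constants. Its classical steady states satisfy Eq. (2) with $d=1$, $L=-\nabla^2$, $B[Z]=\phi(\rho+\gamma v)$, and sums replaced by integrals.

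## III. Critical horizons

We state the results here and prove them in the Supplement.

### A. Target selection on graphs

To describe a choice between alternatives, we say that a graph has *two mirror arms* $\mathcal S_-$ and $\mathcal S_+$ if these sets are disjoint, no edge joins them, and an automorphism $\iota$ exchanges them while fixing all other vertices. A symmetric Y-maze is an example, as are two leaves of a star.

**Theorem 1.** *Let $f$ be regular.*

*(a) Suppose $T\le w/2$. For every graph and all $r,\beta,M,D$, Eq. (1) has exactly one steady state. If the graph has two mirror arms and $r\le r\circ\iota$ on $\mathcal S_-$, then $v\le v\circ\iota$ and $\mu\le\mu\circ\iota$ on $\mathcal S_-$.*

*(b) Suppose $T>w/2$. Let $\delta>0$, and let $r_1,\dots,r_k>0$ satisfy*
$$w\max_i r_i<2T\min_i r_i.\tag{4}$$
*For every sufficiently large $\beta$, there are $M$, $D$ and a star graph, with rewards $r_i$ on $k$ of its leaves and zero elsewhere, that have the following property. For every $I\subseteq\{1,\dots,k\}$ there is a steady state with*
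$$|v(i)-v^*(i)|<\delta\quad(i\in I),\qquad v(i)<\delta\quad(i\notin I).$$
*Each of these $2^k$ states is locally exponentially stable at fixed mass, for every $\nu>0$.*

Up to the critical horizon, the steady state never ranks two mirror arms incorrectly. Beyond it, one target can be learned almost exactly while a better one is valued like an empty site, even though $v^*(i)\ge\beta r_i$ is large. The ratio of their rewards can be any number between $1$ and $2T/w$, so it is unbounded for linear sensing. Changing the motility does not destabilize this error.

Large rewards are not always needed. For the log-exp coupling with $\gamma=0.8$ and $\varepsilon=0.5$, as in Ref. [4], a single target with $\beta r=\log4$ already gives two stable states on a suitable star (Supplement C c).

### B. Dependence on the spatial dimension

**Theorem 2.** *Let $f$ be regular and fix any domain $\Omega\subset\mathbb R^m$ as above. Equation (3) has a steady state for all $r,\beta,M,D$. It is unique for all such data if and only if*
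$$T\le w\quad(m=1),\qquad T\le w/2\quad(m\ge2).$$

| Sensing law | $f(Z)$ | Weber fraction | Graphs and $m\ge2$ | $m=1$ |
|---|---|---|---|---|
| log-exp | $\log(1+Z)$ | $1$ | $\gamma\le1/3$ | $\gamma\le1/2$ |
| general logarithmic | $w^{-1}\log(1+Z/K)$ | $w$ | $\gamma\le w/(2+w)$ | $\gamma\le w/(1+w)$ |
| power, $0<a<1$ | $(1+Z)^a-1$ | $0$ | none | none |
| lin-lin | $Z$ | $0$ | none | none |

TABLE I. Discount factors for which the steady state is unique in every environment.

A heuristic balance explains the two numbers in the first row. The density at a target scales as $Z^{2\gamma}$ and the production per agent as $Z^\gamma$, so total production scales as $Z^{3\gamma}$. In open space, the diffusive loss is essentially linear in $Z$, and production outgrows it when $3\gamma>1$. In a corridor, the surrounding agents absorb the cue within a length proportional to $Z^{-\gamma}$. The loss then scales as $Z^{1+\gamma}$, and the condition becomes $3\gamma>1+\gamma$.

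### C. Necessity of logarithmic sensing

The next result does not assume regularity. Let $\underline w$ and $\overline w$ be the lower and upper limits of $J(Z)/Z$ as $Z\to\infty$.

**Theorem 3.** *Let $f$ be any sensing law, and fix $\gamma\in(0,1)$. Suppose that Eq. (1) has at most one stable steady state on every star, for all $r,\beta,M,D$. Then*
$$\overline w<\infty,\qquad \underline w\ge2\gamma+\gamma\overline w.$$
*In particular $2T\le\underline w\le\overline w<\underline w/\gamma$, and $f(Z)$ lies between two positive multiples of $\log Z$ for large $Z$.*

The theorem excludes laws that are too sensitive, such as any positive power of $Z$. It also excludes laws that are too insensitive, such as $\log\log Z$. Weber's law, up to a bounded factor, is thus a necessary condition for the learned state to be determined by the environment.

### D. Convergence of motile populations

Uniqueness alone does not exclude persistent oscillations. For shorter horizons, the comparison argument also controls the dynamics.

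**Theorem 4.** *Let $f$ be regular and $T\le w/4$. For every graph and all $r,\beta,M,D$, there is $\nu_0$ such that, for $\nu\ge\nu_0$, every nonnegative solution of Eq. (1) with mass $M$ converges exponentially to the steady state.*

This covers the log-exp coupling for $\gamma\le1/5$, with no smallness condition on diffusion or reward and no confinement hypothesis.

## IV. Summary and Discussion

Diffusion separates couplings that are equivalent as solutions of the control problem. For regular laws, the Weber fraction alone fixes the longest horizon at which every environment has a unique steady state. This horizon doubles in a continuous corridor, and it vanishes for linear and power-law sensing.

### A. Choice of a coupling

Every horizon admits a coupling with a unique steady state. A regular law is safe on all graphs exactly when $J(Z)\ge J(0)+2TZ$ for all $Z$. For a prescribed baseline sensitivity $1/J(0)$, the most sensitive safe regular law is therefore
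$$f(Z)=\frac1{2T}\log\Big(1+\frac{2TZ}{J(0)}\Big).$$

In the log-exp Keller–Segel system, a Weber fraction $w$ is obtained by dividing the chemotactic coefficient by $w$ and replacing $e^{\beta r}$ by $e^{w\beta r}$. For $\gamma=0.8$, the choice $w=8$ guarantees uniqueness without changing the control problem. The price is a much wider range of cue concentrations.

### B. Limitations

Our results concern the mean-field equations (1) and (3). The discrete-time policy simulated in Ref. [4] has a different stationary density, and a finite population may leave a stable state through fluctuations.

The converse statements are worst-case results. They use large stars or small targets, and do not assert multistability of the particular maze in Ref. [4]. Stability of the multiple states is proved on graphs only. We also do not determine whether the unique state attracts all solutions when $w/4<T\le w/2$, or when the agents are slow.

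## References

[1] L. Tweedy *et al.*, Science **369**, eaay9792 (2020).

[2] T. Lämmermann *et al.*, Nature **498**, 371 (2013).

[3] A. Pezzotta, M. Adorisio, and A. Celani, Phys. Rev. E **98**, 042401 (2018).

[4] M. Kato and T. J. Kobayashi, *Optimality theory of stigmergic collective information processing by chemotactic cells*, arXiv:2407.15298.

[5] R. Beckers, J.-L. Deneubourg, S. Goss, and J. M. Pasteels, Insectes Soc. **37**, 258 (1990).

[6] S. C. Nicolis and J.-L. Deneubourg, J. Theor. Biol. **198**, 575 (1999).

[7] M. Kato and T. J. Kobayashi, *Chemotactic aggregation as cue-mediated adaptation toward Nash equilibrium in a spatial patterning game*, arXiv:2611.24705.

[8] M. Braukhoff and J. Lankeit, arXiv:1902.01167.

[9] J. Ahn and J. Lankeit, arXiv:2406.18750.

[10] J. A. Carrillo, J. Li, Z.-A. Wang, and W. Yang, arXiv:2410.09572.

[11] M. A. Krasnosel'skii, *Positive Solutions of Operator Equations* (Noordhoff, 1964).

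[12] H. Brezis and L. Oswald, Nonlinear Anal. **10**, 55 (1986).

[13] E. Todorov, Proc. Natl. Acad. Sci. USA **106**, 11478 (2009).

[14] H. Amann, SIAM Rev. **18**, 620 (1976).

[15] L. Modica, Commun. Pure Appl. Math. **38**, 679 (1985).

---

## Supplement A: Comparison and existence

### a. Comparison of two cue fields

For a regular law, $J$ is positive and concave on $[0,\infty)$. Hence $J'$ decreases to $w\ge0$, and $J(Z)\ge J(0)+wZ$. Moreover,
$$\phi'=J(\phi),\qquad(\log\phi')'=J'(\phi).$$
In particular, $\phi$ is convex. As $v\to\infty$,
$$\phi(v),\ \phi'(v)=e^{(w+o(1))v},\qquad \frac{\phi'(v+x)}{\phi'(v)}\to e^{wx}\ \text{ locally uniformly in }x.\tag{S1}$$

**Lemma 1.** *Let $f$ be regular and $\tau>0$. Suppose that the nonnegative numbers $Z_1,Z_2,B_1,B_2$ satisfy $f(Z_1)=f(Z_2)+\tau$ and $f(B_1)\le f(B_2)+\gamma\tau$. Then, for $1\le\theta\le e^{w(1-\gamma)\tau}$,*
$$\frac{B_2-Z_2}{J(Z_2)}\ge\frac{\theta B_1-Z_1+(1-\gamma)J(0)\tau}{J(Z_1)}.$$

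*Proof.* Put $\Psi_\tau(z)=\phi(f(z)+\tau)$. Its derivative
$$\Psi_\tau'(z)=\frac{J(\Psi_\tau(z))}{J(z)}=\exp\int_{f(z)}^{f(z)+\tau}J'(\phi(u))\,du$$
is nonincreasing, so $\Psi_\tau$ is concave. Also $\partial_\tau\Psi_\tau=J(\Psi_\tau)\ge J(0)+w\Psi_\tau$, which gives $\Psi_\tau(z)\ge e^{w\tau}z+J(0)\tau$. Since $Z_1=\Psi_\tau(Z_2)$,
$$\begin{aligned}
\frac{J(Z_1)}{J(Z_2)}(B_2-Z_2)&\ge\Psi_\tau(B_2)-Z_1\\
&\ge\Psi_{(1-\gamma)\tau}(B_1)-Z_1\\
&\ge\theta B_1-Z_1+(1-\gamma)J(0)\tau.\qquad\square
\end{aligned}$$

For two pairs $(\mu_i,Z_i)$ with $\mu_i>0$, let $v_i=f(Z_i)$ and
$$W_i=\frac{\mu_i(B[Z_i]-Z_i)-DLZ_i}{J(Z_i)}.$$
This is the rate of change of $v_i$. In the continuous case we assume that $Z_i\in C^2(\overline\Omega)$ has zero normal derivative.

**Lemma 2.** *Let $f$ be regular. Suppose that $v_1-v_2$ has a positive maximum $\tau$ at $s$, and that $1\le\mu_1(s)/\mu_2(s)\le e^{w(1-\gamma)\tau}$. Then*
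$$W_1(s)-W_2(s)\le-\frac{(1-\gamma)J(0)\mu_2(s)}{J(Z_1(s))}\,\tau.$$
*On a graph, a maximum over $s$ and its neighbors suffices. The conclusion also holds if the first field has a smaller reward at $s$ than the second.*

*Proof.* Let $c=J(Z_1(s))/J(Z_2(s))$. By concavity of $\Psi_\tau$,
$$Z_1(s')-Z_1(s)\le\Psi_\tau(Z_2(s'))-\Psi_\tau(Z_2(s))\le c\,(Z_2(s')-Z_2(s)).$$
Thus $Z_1-cZ_2$ is maximal at $s$, and $-LZ_1/J(Z_1)\le-LZ_2/J(Z_2)$ there. This includes boundary points of $\Omega$. At such a maximum the gradient vanishes by the no-flux condition, so the Hessian is nonpositive in all inward directions, and hence in all directions.

The definition of $B$ gives $f(B[Z_1](s))\le f(B[Z_2](s))+\gamma\tau$. Apply Lemma 1 with $\theta=\mu_1(s)/\mu_2(s)$, and use $\theta(B_1-Z_1)\le\theta B_1-Z_1$. $\square$

### b. Barriers at fixed mass

We adapt the method of sub- and supersolutions [14] to the mass constraint. Define
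$$g[Z]=d\,e^{2\gamma f(Z)}(B[Z]-Z),\qquad \lambda[Z]=\frac{M}{\sum_s d(s)e^{2\gamma f(Z(s))}}.$$

**Lemma 3.** *Let $0\le\underline Z\le\overline Z$. In the continuous case, assume that both are $C^2$ with zero normal derivative. Suppose that*
$$DL\underline Z\le\lambda g[\underline Z],\qquad DL\overline Z\ge\lambda g[\overline Z]$$
*for every $\lambda\in[\lambda[\overline Z],\lambda[\underline Z]]$. Then a steady state lies between $\underline Z$ and $\overline Z$.*

*Proof.* Choose $K>0$ so large that $Z\mapsto KZ+\lambda g[Z]$ preserves order between the barriers, for each of these $\lambda$. The resolvent $(K+DL)^{-1}$ is positive. Hence
$$Z\mapsto(K+DL)^{-1}\big(KZ+\lambda[Z]g[Z]\big)$$
maps the set of continuous functions between the barriers into itself. It is continuous and compact, so Schauder's theorem gives a fixed point. In the continuous case, elliptic regularity makes this a classical solution. $\square$

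The constants $0$ and $\phi(\bar v)$, where $\bar v=\max\rho/(1-\gamma)$, are always barriers. This proves the existence statements in Theorems 1 and 2.

## Supplement B: Uniqueness below the critical horizon

### a. Graphs and arbitrary domains

Assume $T\le w/2$, that is, $2\gamma\le w(1-\gamma)$. Take two steady states of equal mass, labeled so that $\lambda_1\le\lambda_2$. Let $\tau=\max(v_1-v_2)$. The ratio $\mu_1/\mu_2$ is maximal at the same point, with value
$$\theta=(\lambda_1/\lambda_2)e^{2\gamma\tau}.$$
Equality of the masses gives $1\le\theta\le e^{2\gamma\tau}$, so $\tau\ge0$.

If $\tau>0$, Lemma 2 contradicts $W_1=W_2=0$. Hence $\tau=0$, $\theta=1$ and $\lambda_1=\lambda_2$. Then $\mu_1\le\mu_2$ everywhere, and equality of the masses forces $\mu_1=\mu_2$ and $v_1=v_2$.

For mirror arms, compare $(\mu,Z)$ with $(\mu\circ\iota,Z\circ\iota)$, which is stationary for the reward $r\circ\iota$. Suppose that $v-v\circ\iota$ has a positive maximum $\tau$ over $\mathcal S_-$. Every neighbor of a maximizing vertex lies in $\mathcal S_-$ or is fixed by $\iota$. The density ratio at this vertex is $e^{2\gamma\tau}$, so Lemma 2 again gives a contradiction.

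This proves Theorem 1(a) and the sufficiency in Theorem 2 for $m\ge2$. $\square$

### b. Intervals

Assume $m=1$ and $T\le w$. We compare the local absorption lengths $y=(D/\mu)^{1/2}$. From $y_x=-\gamma v_xy$ and $Z_{xx}=J(v_{xx}+J'v_x^2)$, where $J$ and $J'$ are evaluated at $Z$, Eq. (2) becomes
$$\frac{yy_{xx}}{\gamma}=Q+\frac{B-Z}{J},\qquad Q=\frac{\gamma+J'}{\gamma^2}\,y_x^2=\frac{(\gamma+J')DZ_x^2}{\mu J^2}.\tag{S2}$$

We first prove a gradient bound in the spirit of Modica's estimate [15]:
$$Q\le Z/J.\tag{S3}$$
It suffices to consider a point where $Z_x\ne0$. Move in the direction of decreasing $Z$ to the first critical point, which exists by the boundary condition. Since $B\ge0$, we have $DZ_{xx}\le\lambda Ze^{2\gamma f(Z)}$. Integration with respect to $Z$ along this monotone segment gives
$$DZ_x^2\le2\lambda\int_0^Z ze^{2\gamma f(z)}\,dz.$$
For $z\le Z$, concavity gives $J(z)\ge zJ'(z)$ and $J'(z)\ge J'(Z)$. Therefore
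$$\frac{d}{dz}\big[zJ(z)e^{2\gamma f(z)}\big]=\big(J(z)+zJ'(z)+2\gamma z\big)e^{2\gamma f(z)}\ge2\big(\gamma+J'(Z)\big)ze^{2\gamma f(z)}.$$
Hence $DZ_x^2\le\mu ZJ/(\gamma+J')$, which is Eq. (S3).

Now take two steady states of equal mass with $\lambda_1\le\lambda_2$. The maximum of $y_2-y_1$ is nonnegative, because the masses agree. At a maximizing point, put $\tau=v_1-v_2$ and $\theta=y_2/y_1$. Then
$$1\le\theta=(\lambda_1/\lambda_2)^{1/2}e^{\gamma\tau}\le e^{\gamma\tau}.$$
At this point, even if it is an endpoint, $y_{2,x}=y_{1,x}$ and $y_{2,xx}\le y_{1,xx}$.

Suppose $\tau>0$. Then $Z_1>Z_2$, so $Q_2\ge Q_1$. The inequality $y_2y_{2,xx}\le\theta y_1y_{1,xx}$ and Eqs. (S2) and (S3) give
$$\frac{B_2-Z_2}{J(Z_2)}\le(\theta-1)Q_1+\theta\,\frac{B_1-Z_1}{J(Z_1)}\le\frac{\theta B_1-Z_1}{J(Z_1)}.$$
Since $\gamma\le w(1-\gamma)$, this contradicts Lemma 1.

Thus $\tau=0$, $\theta=1$ and $\lambda_1=\lambda_2$. The maximum of $y_2-y_1$ is zero, so $\mu_1\le\mu_2$, and the two states coincide as before. $\square$

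## Supplement C: Multiplicity beyond the critical horizon

### a. Stable states on large stars

Define
$$q(v)=\log(\varepsilon e^{\gamma v}+1-\varepsilon),\qquad
G_{\rho,\Lambda}(v)=\Lambda e^{2\gamma v}\big[\phi(\rho+q(v))-\phi(v)\big]-\phi(v).$$
The equation $G_{\rho,\Lambda}=0$ describes a leaf whose hub is held at zero value.

**Lemma 4.** *Let $f$ be any sensing law and $\Lambda>0$. For $i=1,\dots,k$, let $u_i>0$ be a zero of $G_{\rho_i,\Lambda}$ with negative derivative. Consider the star with $n$ leaves, $D=1$ and $M=2n\Lambda$. Give leaf $i\le k$ the scaled reward $\rho_i$, and give all other vertices zero reward. For all large $n$ there is a steady state that is exponentially stable at fixed mass for every $\nu>0$. As $n\to\infty$, it satisfies $v(i)\to u_i$ for $i\le k$, and $v\to0$ uniformly elsewhere.*

*Proof. Existence.* Let $v_c$ be the value at the hub and $v_0$ the common value at the unrewarded leaves. Put $\rho_0=0$, $\eta=1/n$, $\omega_0=1-k\eta$, and $\omega_i=\eta$ for $1\le i\le k$. Equation (2) becomes
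$$\lambda e^{2\gamma v_i}\Big[\phi\big(\rho_i+\log(\varepsilon e^{\gamma v_i}+(1-\varepsilon)e^{\gamma v_c})\big)-\phi(v_i)\Big]-\phi(v_i)+\phi(v_c)=0\quad(0\le i\le k),$$
$$\lambda e^{2\gamma v_c}\Big[\phi\Big(\log\big(\varepsilon e^{\gamma v_c}+(1-\varepsilon)\sum_i\omega_ie^{\gamma v_i}\big)\Big)-\phi(v_c)\Big]-\phi(v_c)+\sum_i\omega_i\phi(v_i)=0,$$
$$\lambda\Big(e^{2\gamma v_c}+\sum_i\omega_ie^{2\gamma v_i}\Big)=2\Lambda.$$
Extend $\phi$ as an increasing $C^2$ function slightly below zero. At $\eta=0$, a solution is $v_0=v_c=0$, $\lambda=\Lambda$ and $v_i=u_i$.

In the order $(v_0,v_c),\lambda,v_1,\dots,v_k$, the Jacobian is block triangular. Its diagonal blocks are
$$\phi'(0)\begin{pmatrix}-c_+&c_-\\c_-&-c_+\end{pmatrix},\qquad 2,\qquad G_{\rho_i,\Lambda}'(u_i),$$
where $c_+=1+\Lambda(1-\gamma\varepsilon)$ and $c_-=1+\Lambda\gamma(1-\varepsilon)$. Since $c_+-c_-=\Lambda(1-\gamma)>0$, the implicit function theorem gives a solution for small $\eta$. It is nonnegative, because at a negative minimum of $v$ we would have $B>Z$ and $LZ\le0$, contrary to Eq. (2).

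*Stability.* Consider a mass-preserving eigenmode $\delta\mu_s=\mu_sa_s$, $\delta v_s=b_s$ of the linearization, with eigenvalue $\xi$ and $\operatorname{Re}\xi\ge0$. Let $X$ be the maximum of $|b_s|$ over the $k$ targets, and $Y$ the maximum over all other vertices. All constants and $o(1)$ terms below are uniform in $\xi$ and $\nu$.

At a leaf $j$, Eq. (1a) gives
$$a_j=\chi_j\big[a_c+2\gamma(b_j-b_c)\big],\qquad\chi_j=\big(1+\xi e^{\gamma(v_j-v_c)}/\nu\big)^{-1}.$$
Here $|\chi_j|\le1$ and $\operatorname{Re}\chi_j>0$. Substituting into $\sum_s\mu_sa_s=0$ and using $\mu_j/\mu_c=O(1/n)$, we obtain
$$|a_c|\le2\gamma\sum_j\frac{\mu_j}{\mu_c}|b_j-b_c|\le C(Y+X/n).$$
Consequently, $|a_s|\le C(Y+X/n)$ away from the targets, and $|a_i|\le2\gamma|b_i|+C(Y+X/n)$ at a target.

Write $J_s=J(Z_s)$, and let $\pi(s'|s)\propto p(s'|s)e^{\gamma v_{s'}}$ be normalized in $s'$. The linearization of Eq. (1b) is
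$$\begin{aligned}
&\Big[\frac{\xi}{d_s}+1+\frac{\mu_s}{d_s}\Big(1-\gamma\pi(s|s)\frac{J(B_s)}{J_s}\Big)\Big]b_s\\
&\qquad=\frac{\mu_s(B_s-Z_s)}{d_sJ_s}\,a_s+\sum_{s'\sim s}\frac{\gamma\mu_sJ(B_s)\pi(s'|s)+J_{s'}}{d_sJ_s}\,b_{s'}.
\end{aligned}\tag{S4}$$

At a vertex that is not a target, the bracket has real part at least $c_+-o(1)$, and the coefficient of $a_s$ is $o(1)$. The coefficients in the sum are positive and total $c_-+o(1)$, of which the targets contribute $O(1/n)$. Choosing a vertex that attains $Y$ gives $Y\le o(1)X$.

At a target $i$, the coefficient of $a_i$ tends to $\phi(u_i)/\phi'(u_i)>0$. The bracket without $\xi$, minus $2\gamma$ times this coefficient, tends to $-G_{\rho_i,\Lambda}'(u_i)/\phi'(u_i)>0$. Choosing a target that attains $X$ gives $X\le C(Y+X/n)$.

For large $n$, these two bounds force $X=Y=0$, and then $a=0$. Hence every eigenvalue at fixed mass has negative real part. $\square$

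### b. Proof of Theorem 1(b)

By Eq. (4), choose $\kappa$ with $w\max_ir_i<\kappa<2T\min_ir_i$. Put $\Lambda=e^{-\kappa\beta}$, and write $G=G_{\rho,\Lambda}$ for $\rho=\beta r_i$. We find two zeros of $G$ with negative derivative when $\beta$ is large.

By Eq. (S1) and $\kappa>wr_i$, we have $G\to-\phi$ in $C^1[0,\delta]$. Since $G(0)>0$, one such zero lies in $(0,\delta)$.

For the other, let $\hat v_i$ be the unique solution of $v=\rho+q(v)$. For $v\ge0$ we have $\gamma v+\log\varepsilon\le q(v)\le\gamma v$, so $\hat v_i=\rho/(1-\gamma)+O(1)$. Since $\kappa<2Tr_i$, the quantity $\Lambda e^{2\gamma\hat v_i}$ grows exponentially in $\beta$. Using Eq. (S1), $q'(v)\to\gamma$ and $\phi(v)\le v\phi'(v)$, we obtain
$$\frac{G(\hat v_i+x)}{\Lambda e^{2\gamma(\hat v_i+x)}\phi'(\hat v_i)}\longrightarrow-\int_{\gamma x}^{x}e^{wt}\,dt$$
in $C^1$ on bounded intervals. The limit vanishes at $x=0$ with slope $-(1-\gamma)$. Hence the second zero is $\hat v_i+o(1)$.

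Fix a large $\beta$. Apply Lemma 4 to each of the $2^k$ choices of zeros, with a common large $n$. It remains to compare $\hat v_i$ with $v^*(i)$. The field equal to $\hat v_i$ at the targets and zero elsewhere solves the Bellman equation at every leaf, and has residual $O(1/n)$ at the hub. The Bellman operator is a $\gamma$-contraction in the maximum norm, so $v^*(i)=\hat v_i+O(1/n)$. $\square$

### c. Proof of Theorem 3

For $\rho>0$, let $\hat v$ solve $v=\rho+q(v)$. On $(0,\hat v)$ define
$$\Lambda_\rho(v)=\frac{\phi(v)e^{-2\gamma v}}{\phi(\rho+q(v))-\phi(v)},\qquad\text{so that}\qquad G_{\rho,\Lambda}=\phi\cdot\Big(\frac{\Lambda}{\Lambda_\rho}-1\Big).$$
This positive function tends to $0$ at the left endpoint and to $\infty$ at the right endpoint.

Suppose that $\Lambda_\rho'<0$ somewhere. By Sard's theorem, some regular value $\Lambda$ is attained on a decreasing stretch. The first and last solutions of $\Lambda_\rho(v)=\Lambda$ are then distinct, and both have $\Lambda_\rho'>0$. Lemma 4 with $k=1$ gives two stable states on the same star, contrary to the hypothesis.

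Thus $(\log\Lambda_\rho)'\ge0$. With $Z=\phi(v)$ and $B=\phi(\rho+q(v))$, this inequality rearranges to
$$\frac{J(Z)}{Z}\ge2\gamma\Big(1-\frac ZB\Big)+q'(v)\frac{J(B)}{B}.$$
Every pair $B>Z>0$ occurs, by taking $\rho=f(B)-q(f(Z))>0$.

Letting $B\to\infty$ gives $J(Z)/Z\ge2\gamma+q'(v)\overline w$. Since $q'>0$, it follows that $\overline w<\infty$. Letting $Z\to\infty$ gives $\underline w\ge2\gamma+\gamma\overline w$. The remaining statements follow from $\underline w\le\overline w$ and integration of $f'=1/J$. $\square$

For the example in Sec. III A, take $\phi(v)=e^v-1$, $\gamma=0.8$, $\varepsilon=0.5$ and $\rho=\log4$. Then $\Lambda_\rho(\log2)>0.09$, whereas $\Lambda_\rho(\log32)=31/512<0.07$. The argument above therefore gives two stable states.

### d. Necessity in Theorem 2

Put $w_m=2w$ for $m=1$ and $w_m=w$ for $m\ge2$. Beyond the stated threshold, we can choose $\kappa$ with $w_m<\kappa<2T$.

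Assume $0\in\Omega$. We work on a dilated domain $\ell\Omega$ with $D=1$, since rescaling to $\Omega$ changes only $r$, $M$ and $D$. Fix a smooth radial function $0\le\psi\le1$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Set
$$r=\psi,\qquad\Lambda=e^{-\kappa\beta},\qquad M=\Lambda|\ell\Omega|,\qquad c_0=\tfrac12e^{-2\gamma f(1)}.$$

We construct two pairs of barriers, independent of $\ell$ and valid for all $\lambda\in[c_0\Lambda,\Lambda]$. Outside a ball, the lower barriers equal $0$ and the upper barriers equal $1$. For large $\ell$, the range of $\lambda$ in Lemma 3 is then contained in $[c_0\Lambda,\Lambda]$. Because $\phi'\ge J(0)$, we have
$$g[Z]\le-c_1:=-(1-\gamma)f(1)J(0)\qquad\text{wherever }r=0\text{ and }Z\ge1.\tag{S5}$$

*A low state.* Let
$$A=2\Lambda e^{2\gamma f(2)}\phi(\beta+\gamma f(2)),\qquad R^m=\frac{A}{c_0c_1\Lambda}.$$
For large $\beta$ we have $R\ge2$. Define
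$$P(t)=\int_0^t\psi(s/2)s^{m-1}\,ds,\qquad u(x)=\int_{|x|}^\infty\frac{P(t)-P(t/R)}{t^{m-1}}\,dt.$$
Then $u\ge0$ is smooth, vanishes for $|x|\ge4R$, and satisfies
$$-\nabla^2u=\psi(x/2)-R^{-m}\psi(x/(2R)).$$
Moreover, $u\le CR$ for $m=1$ and $u\le C\log R$ for $m\ge2$. By Eq. (S1),
$$A=e^{(w-\kappa+o(1))\beta},\qquad R^m=e^{(w+o(1))\beta}.$$
Since $\kappa>w_m$, we have $Au\le1$ for large $\beta$.

Take $\underline Z=0$ and $\overline Z=1+Au\le2$. For $|x|\le2$,
$$\lambda g[\overline Z]\le A/2\le-\nabla^2\overline Z.$$
Elsewhere, Eq. (S5) gives
$$\lambda g[\overline Z]\le-c_0c_1\Lambda=-AR^{-m}\le-\nabla^2\overline Z.$$
Lemma 3 yields a steady state with $Z\le2$.

*A high state.* Choose $a\in(0,1)$ with $\kappa<2Ta^2$. We need a smooth function $\zeta$, supported in the unit ball, such that $0\le\zeta\le1=\zeta(0)$ and $\nabla^2\zeta\ge0$ wherever $\zeta\le a$.

To construct it, let $\Gamma$ be the Green function of the unit ball with pole at $0$, scaled so that $\Gamma(0)\in(1,\infty]$. Let $h$ be a smooth nondecreasing function that vanishes near $0$, equals $1$ on $[1,\infty)$, and is convex where $h\le a$. Then $\zeta=h(\Gamma)$ is constant near the pole, and $\nabla^2\zeta=h''(\Gamma)|\nabla\Gamma|^2$ elsewhere in the ball.

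Put $\underline v=a\beta\zeta/(1-\gamma)$ and $\underline Z=\phi(\underline v)$. In the unit ball, $\rho+\gamma\underline v-\underline v\ge(1-a)\beta$. Convexity of $\phi$ therefore gives
$$\nabla^2\underline Z+\lambda g[\underline Z]\ge\phi'(\underline v)\big[\nabla^2\underline v+\lambda(1-a)\beta e^{2\gamma\underline v}\big].$$
The bracket is nonnegative where $\zeta\le a$. Where $\zeta>a$, it is at least
$$\beta\big[-C+c_0(1-a)e^{(2Ta^2-\kappa)\beta}\big],$$
which is positive for large $\beta$. Outside the ball, $\underline Z=0$ and $g[\underline Z]\ge0$. Hence $\underline Z$ is a lower barrier.

For the upper barrier, take $\overline Z=1+\phi(\bar v)\psi(x/R')$, with $R'\ge2$ so large that $|\nabla^2\overline Z|\le c_0c_1\Lambda$. For $|x|\le2$ it is constant and $g[\overline Z]\le0$. Elsewhere Eq. (S5) applies. Also $\underline Z\le\overline Z$.

Lemma 3 yields a steady state with $Z(0)\ge\phi(a\beta/(1-\gamma))>2$. Fixing first $\beta$ and then $\ell$ large, we obtain two distinct states with the same data. $\square$

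## Supplement D: Proof of convergence

We prove Theorem 4. Equation (1) preserves nonnegativity and mass. At a maximum of $v$ exceeding $\bar v$, we have $LZ\ge0$ and
$$B\le\phi\big((1-\gamma)\bar v+\gamma v\big)<Z.$$
Hence each solution is bounded and global. Its jump rates are then bounded above and below, so $\mu$ has a positive lower bound for $t\ge1$. The same inequality now shows that $v$ enters the box $[0,\bar v+1]^{\mathcal S}$ in finite time and stays there. On this box, the positive constants $c$ and $C$ below are independent of $\nu$ and of the solution.

Let $v^\circ$ be the steady value, and define
$$\hat\mu[v]=\frac{M\,d\,e^{2\gamma v}}{\sum_sd(s)e^{2\gamma v(s)}},\qquad U=\|v-v^\circ\|_\infty,\qquad E^2=\sum_s\frac{(\mu(s)-\hat\mu[v](s))^2}{\hat\mu[v](s)}.$$
The quantity $E$ is bounded on the box, and $\|\dot v\|_\infty\le C(U+E)$.

Suppose that $U>0$ is attained at $s$. Label the fields $v$ and $v^\circ$ as $v_1$ and $v_2$ so that $v_1(s)-v_2(s)=U$. Since $T\le w/4$,
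$$1\le\frac{\hat\mu[v_1](s)}{\hat\mu[v_2](s)}\le e^{4\gamma U}\le e^{w(1-\gamma)U}.$$
Lemma 2 applies with these densities. Replacing $\hat\mu[v]$ by the actual density $\mu$ changes $\dot v$ by at most $CE$. Thus, in the sense of upper right derivatives,
$$\frac12\frac{d}{dt}U^2\le-cU^2+CUE.$$
This inequality is also valid when $U=0$.

For frozen $v$, Eq. (1a) is an irreducible Markov chain that is reversible with respect to $\hat\mu[v]$. By compactness, its spectral gap is at least $c\nu$ throughout the box. The time dependence of $\hat\mu[v]$ contributes at most $C\|\dot v\|_\infty(E+E^2)$ to the derivative of $E^2/2$. Therefore
$$\frac12\frac{d}{dt}E^2\le-c\nu E^2+CE(U+E).$$
Adding the two inequalities gives
$$\frac12\frac{d}{dt}(U^2+E^2)\le-cU^2+2CUE-(c\nu-C)E^2.$$
The right-hand side is negative definite for large $\nu$. Hence $U$ and $E$ decay exponentially, and $(\mu,Z)$ converges exponentially to the steady state. $\square$
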